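# Must all wait-depart decisions be tried? Worst-case bounds for the bicriteria delay management problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that delays occur in a public transportation network with $k$ planned connections. For each connection one has to decide whether the departing vehicle waits. The *bicriteria delay management problem* asks for all efficient trade-offs between the total delay and the weight of the missed connections. The exact algorithm of Ginkel and Schöbel may run through $2^{k-1}$ combinations of decisions, even for unit weights.

For integer data and every network of their model, we find all efficient points in time $O^*((5/3)^k(W+1))$, where $W$ is the total weight of the connections. With weights of arbitrary size, time $O^*(1.826^k)$ per efficient point suffices. Both methods use exponential space. A third needs time $O^*(1.913^k(W+1))$ and space $O^*(W+1)$. We also show that the problem is strongly NP-hard and, under the Exponential Time Hypothesis, cannot be solved in time $O^*(2^{o(k)})$ even for unit weights.

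## 1 Introduction and Literature Review

A vehicle that waits for a late feeder saves a connection, but carries the delay further into the network. Ginkel and Schöbel (2007) modelled this conflict as the *bicriteria delay management problem (BDM)*. They proved NP-hardness using the knapsack problem. Their main result (Theorem 4 of their paper) is an algorithm that finds all efficient points, each with a timetable attaining it.

Earlier exact approaches to delay management are mainly of three kinds; see Dollevoet et al. (2018) for a survey.

1. The algorithm of Ginkel and Schöbel adapts a project planning method of Demeulemeester et al. (1996). It shrinks the network and enumerates decisions whenever shrinking gets stuck.

2. Integer programming and branch and bound have been applied to single-criterion versions (Schöbel 2006; Schöbel 2007; Dal Sasso et al. 2019).

3. Polynomial algorithms are known for single-criterion versions with special structure, such as tree or path networks (Gatto et al. 2004) or the never-meet property (Schöbel 2007). Other restricted versions are NP-hard (Gatto et al. 2005). Kutner and Sommer (2025) give a parameterized algorithm for a related feasibility problem in temporal graphs.

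To our knowledge, none of these approaches improves, on general networks, the base of the trivial bound $2^k$, where $k$ is the number of connections. Example 1 below shows that the algorithm of Ginkel and Schöbel does not.

We obtain such an improvement. Assume integer data. Let $W$ be the total weight of the connections, let $\Delta$ be the least total delay if all connections are maintained, and put
$$U=1+\min\{W,\Delta\}.$$
The notation $O^*$ hides factors polynomial in the binary input length. All efficient points, with corresponding timetables, can be found within each of the following bounds.

| | time | space |
|---|---|---|
| Theorem 3 (main result) | $O^*((5/3)^k\,U)$ in total | exponential |
| Theorem 4 | $O^*((10/3)^{k/2})$ per efficient point | exponential |
| Theorem 5 | $O^*(7^{k/3}\,U)$ in total | $O^*(U)$ |

The weights count passengers. If they are polynomially bounded, the whole efficient set is thus found in time $O^*((5/3)^k)$, whatever the network, the slack times and the source delays are.

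The main algorithm is a multiobjective dynamic program on a layered state graph, which is a standard framework (see Bergman et al. 2018). What is new is an order of the decisions, together with a proof that this order leaves at most $2k(5/3)^k$ states in each layer. The counting argument is in the style of measure and conquer (Fomin et al. 2009). The order is built with size comparisons of the kind used in register allocation (Sethi and Ullman 1970).

Section 2 recalls the model and proves the lower bound. Section 3 contains the combinatorial argument. The main algorithm follows in Section 4, and its two variants in Section 5.

## 2 The model and its complexity

We use the model of Ginkel and Schöbel (2007). An *event-activity network* is an acyclic digraph with event set $\mathcal E$ and activity set $\mathcal A_{drive}\cup\mathcal A_{wait}\cup\mathcal A_{change}$. The driving and waiting activities form disjoint directed paths, one for each vehicle, which cover $\mathcal E$. A changing activity, or *connection*, leads from an arrival event of one vehicle to a departure event of another. We write $\mathcal C=\mathcal A_{change}$ and assume $k=|\mathcal C|\ge1$.

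The scheduled times $\Pi_i$, minimal durations $L_a$, source delays $d_a$ and weights $w_a$ are nonnegative integers. The *slack* $\Pi_j-\Pi_i-L_a$ of each activity $a=(i,j)$ is nonnegative. A *disposition timetable* $y$ satisfies
$$y_i\ge\Pi_i\quad(i\in\mathcal E),\qquad y_j-y_i\ge L_a+d_a\quad(a=(i,j)\in\mathcal A_{drive}\cup\mathcal A_{wait}).$$
It *maintains* a connection $a=(i,j)$ if $y_j-y_i\ge L_a$.

**(BDM)** Find the nondominated values, called *efficient points*, of $f(y)=(f_{\mathcal E}(y),f_{\mathcal A}(y))$ over all disposition timetables, where both
$$f_{\mathcal E}(y)=\sum_{i\in\mathcal E}(y_i-\Pi_i)\qquad\text{and}\qquad f_{\mathcal A}(y)=\sum_{a\in\mathcal C\text{ not maintained}}w_a$$
are to be minimized. For each such point find a timetable attaining it, called a *Pareto solution*.

For $M\subseteq\mathcal C$ let $y^M$ be the componentwise smallest disposition timetable that maintains all connections of $M$. It is obtained by the critical path method: go through the events in topological order and give each the earliest time allowed. Put
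$$F(M)=\Big(f_{\mathcal E}(y^M),\ \sum_{a\in\mathcal C\setminus M}w_a\Big).$$
All these vectors are integral and lie in $[0,\Delta]\times[0,W]$. The following observation also underlies the algorithm of Ginkel and Schöbel.

**Lemma 1** *We have $f(y^M)\le F(M)$ for every $M$, and for every disposition timetable $y$ there is an $M$ with $F(M)\le f(y)$. Hence the efficient points are the nondominated values of $F$, and $y^M$ is a Pareto solution with value $F(M)$ whenever $F(M)$ is nondominated.*

**Proof:** The first inequality holds because $y^M$ maintains $M$. For the second, let $M$ be the set of connections maintained by $y$, so that $y^M\le y$. The rest follows from the two inequalities. QED

We first show that an exponent linear in $k$ is the best one can expect. We use that Independent Set on $n$-vertex graphs of maximum degree three is NP-complete (Garey et al. 1976), and has no $2^{o(n)}$ time algorithm under the Exponential Time Hypothesis (ETH) (Impagliazzo et al. 2001; Johnson and Szegedy 1999).

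**Theorem 1** *Deciding whether some disposition timetable satisfies $f(y)\le(K_1,K_2)$ is NP-hard, even if all weights are 1, all source delays and slacks are 0 or 1, and all scheduled times are at most 6. Under ETH, these instances cannot be decided in time $O^*(2^{o(k)})$.*

**Proof:** Take a graph with $n$ vertices and maximum degree at most three, and an integer $h\le n$.

For each vertex $v$ create a vehicle that leaves its own station $s_v$ at time 2, reaches a common hub at time 3, leaves it at time 5, and terminates at time 6. Create also $7-\deg(v)$ feeder vehicles that start at time 0 and terminate at $s_v$ at time 1, each with a connection to vehicle $v$. For each edge $uv$ add connections at the hub from $u$ to $v$ and from $v$ to $u$. Seven connections enter each vehicle $v$, so $k=7n$.

The hub connections have $L_a=2$, and all other activities have $L_a=1$. The drives of the feeders and the drives into the hub have source delay 1. There are no other source delays. With $m$ the number of feeders, set $K_1=m+n+4h$ and $K_2=7(n-h)$.

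By Lemma 1 it suffices to consider the vectors $F(M)$. In $y^M$, the four events of vehicle $v$ have integer delays $\xi_v,\ \xi_v+1,\ \zeta_v,\ \zeta_v$, with $\xi_v\in\{0,1\}$ and $\zeta_v\ge\xi_v$. Thus
$$f_{\mathcal E}(y^M)=m+n+2\sum_v(\xi_v+\zeta_v).$$
A feeder connection into $v$ that belongs to $M$ forces $\xi_v=1$. A hub connection from $u$ to $v$ that belongs to $M$ forces $\zeta_v\ge\xi_u+1$. So the number $\mu_v$ of connections of $M$ entering $v$ is 0 if $\zeta_v=0$, at most 3 if $\xi_v=0$, and always at most 7. Therefore
$$\mu_v\le\tfrac72(\xi_v+\zeta_v).$$
Equality requires either $\xi_v=\zeta_v=0$, or $\xi_v=\zeta_v=1$ and $\xi_u=0$ for all neighbours $u$ of $v$.

If $F(M)\le(K_1,K_2)$, then $\sum_v\mu_v\ge7h$ and $\sum_v(\xi_v+\zeta_v)\le2h$. Equality then holds throughout, and $\{v:\xi_v=1\}$ is an independent set of size $h$. Conversely, given such a set, let $M$ consist of all connections entering its vehicles. Then $F(M)=(K_1,K_2)$. As the instance has $O(n)$ events and activities, both claims follow. QED

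## 3 The dependency graph and its traces

The departure time at a connection is determined either by the departing vehicle or by the feeder. To compute it, one needs to follow only one of these two histories backwards. In this section we count the ways of doing so.

First we arrange that no event is the head of two connections. If $r\ge2$ connections enter an event $j$, replace $j$ by a path $j_1,\dots,j_r=j$ with scheduled times $\Pi_j$, zero durations and no source delays. The vehicle's incoming activity, if there is one, enters $j_1$, and each $j_l$ receives one of the connections. The new events are not counted in $f_{\mathcal E}$. This changes neither $y^M$ on the original events nor $F(M)$.

Let $x^M_a$ be the time of the head of connection $a$ in $y^M$, and put $x^M_0=0$. For an event $i$, let $\ell(i)$ be the last connection entering its vehicle at or before $i$, with $\ell(i)=0$ if there is none. Propagating times along the vehicle gives
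$$y^M_i=\psi_i\big(x^M_{\ell(i)}\big).$$
Here $\psi_i$ is nondecreasing, independent of $M$, and computable in polynomial time.

For a connection $a=(i,j)$, put $q(a)=\ell(i)$ and $\beta_a=\psi_i+L_a$. If $j$ has a predecessor $j'$ on its vehicle, put $p(a)=\ell(j')$ and $\alpha_a=\max\{\Pi_j,\psi_{j'}+L_{j'j}+d_{j'j}\}$. Otherwise put $p(a)=0$ and $\alpha_a=\Pi_j$. Then
$$x^M_a=\begin{cases}\alpha_a(x^M_{p(a)})&\text{if }a\notin M,\\ \max\{\alpha_a(x^M_{p(a)}),\ \beta_a(x^M_{q(a)})\}&\text{if }a\in M.\end{cases}\tag{1}$$
Let $\gamma_a$ be the sum of $\psi_i-\Pi_i$ over the original events with $\ell(i)=a$. Then $\gamma_0$ is a constant, and
$$f_{\mathcal E}(y^M)=\gamma_0+\sum_{a\in\mathcal C}\gamma_a(x^M_a).\tag{2}$$

The *dependency graph* has node set $\mathcal C\cup\{0\}$ and the two arcs $(a,p(a))$ and $(a,q(a))$ for each $a\in\mathcal C$. Its arcs run against the direction of the network, so it is acyclic. If $p(a)$ and $q(a)$ are both connections, they enter different vehicles and hence differ. The dependency graph is therefore a choice graph in the following sense.

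A *choice graph* $H$ is an acyclic digraph on $V\cup\{0\}$ in which 0 has no outgoing arc and every $v\in V$ has exactly two. These two arcs have different heads unless both end in 0. Parallel arcs are regarded as distinct.

For $S\subseteq V$, an *$S$-trace* is an arc set $T$ that contains exactly one outgoing arc of every node of $V$ which lies in $S$ or is the head of an arc of $T$, and no other arcs. It is thus a union of paths from $S$ to 0 which stay together once they meet. Let $N(H,S)$ be the number of $S$-traces.

Call an arc *open* if its head lies in $V\setminus S$, and *closed* otherwise.

**Lemma 2** *If $z$ is the number of closed arcs, then*
$$N(H,S)\le\Phi(H,S):=2^{|S|}\,(5/3)^{|V|}\,(5/6)^{z}.$$

**Proof:** Let $o(v)\in\{0,1,2\}$ be the number of open arcs leaving $v$. Define the exact constants
$$(\rho_0,\rho_1,\rho_2)=(0.864,\ 0.72,\ 0.6),\qquad(r_0,r_1,r_2)=(0.864,\ 0.96,\ 1).$$
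Then $\Phi=2^{|S|}\prod_{v\in V}\rho_{o(v)}^{-1}$. If $S=\emptyset$, the only trace is empty, and $N=1\le\Phi$. For $S\ne\emptyset$ we prove by induction on $|V|$ the stronger statement
$$N(H,S)\le r_{o(g)}\,\Phi(H,S)\quad\text{for every }g\in S.\tag{3}$$

Redirecting all closed arcs to 0 changes none of $N$, $\Phi$ and $o$. So assume that no arc enters $S$. We use three operations.

- Deleting a node $g\in S$ multiplies $\Phi$ by $\rho_{o(g)}/2$.
- Adding to $S$ a node that currently has $e$ incoming arcs multiplies $\Phi$ by $2(5/6)^e$.
- Deleting a node $v\in V\setminus S$ without incoming arcs multiplies $\Phi$ by $\rho_{o(v)}$ and preserves $N$.

Fix $g\in S$. The traces using a given closed arc of $g$ correspond bijectively to the $(S\setminus\{g\})$-traces of $H-g$. Those using an open arc $(g,u)$ correspond to the $((S\setminus\{g\})\cup\{u\})$-traces of $H-g$. We bound each class by induction. Below, $\operatorname{in}(u)$ is the in-degree of $u$ in $H$.

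**Case 1:** $o(g)=0$. Then $N/\Phi\le2\cdot\rho_0/2=r_0$.

**Case 2:** $o(g)=1$, with open arc $(g,u)$. Deleting $g$ gives the factor $0.36$. If $\operatorname{in}(u)\ge2$, then
$$N/\Phi\le0.36\,(1+2\cdot\tfrac56)=0.96=r_1.$$
If $\operatorname{in}(u)=1$, delete $u$ when $g$ uses its closed arc, and apply (3) to $u$ otherwise. This gives $N/\Phi\le0.36\,(\rho_{o(u)}+2r_{o(u)})$. For $o(u)=0,1,2$ the bracket equals $2.592,\ 2.64,\ 2.6$, so $N/\Phi<r_1$.

In the remaining cases $o(g)=2$, with open arcs $(g,u)$ and $(g,v)$, where $u\ne v$ and $\operatorname{in}(u)\le\operatorname{in}(v)$. Deleting $g$ gives the factor $0.3$, and we need $N/\Phi\le1$.

**Case 3:** $\operatorname{in}(u)\ge2$. Then $N/\Phi\le2\cdot0.6\cdot\frac56=1$.

**Case 4:** $\operatorname{in}(u)=\operatorname{in}(v)=1$. No arc joins $u$ and $v$. Delete the node that is not chosen and apply (3) to the other. This gives
$$N/\Phi\le0.6\,\big(r_{o(u)}\rho_{o(v)}+r_{o(v)}\rho_{o(u)}\big).$$
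If $o(u)=o(v)=0$, the bracket is $2\cdot0.864^2<1.5$. Otherwise it is at most $\rho_0+\rho_1=1.584$. Both values are below $5/3$.

**Case 5:** $\operatorname{in}(u)=1$ and $\operatorname{in}(v)\ge2$. Let $e$ be the number of arcs entering $v$ from nodes other than $g$ and $u$. If $g$ chooses $u$, apply (3) to $u$. If $g$ chooses $v$, delete $u$ before adding $v$ to $S$. This gives
$$N/\Phi\le0.6\,\big(r_{o(u)}+\rho_{o(u)}(5/6)^e\big).$$
If $e\ge1$, the bracket is at most $1.584,\ 1.56,\ 1.5$ for $o(u)=0,1,2$. If $e=0$ and $o(u)=2$, it equals $1.6$. All these values are below $5/3$.

If $e=0$, then $(u,v)$ is an arc, so $o(u)\geq 1$. Only $e=0$, $o(u)=1$ is left. Here a trace leaves $g$ in one of three ways:
$$g\to v,\qquad g\to u\to v,\qquad g\to u\to0.$$
Delete $g$ and $u$, which gives the factor $0.3\cdot0.72=0.216$ and leaves $v$ without incoming arcs. For the first two ways, add $v$ to $S$ and apply (3) to it. For the third, delete $v$. Hence
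$$N/\Phi\le0.216\,\big(4r_{o(v)}+\rho_{o(v)}\big).$$
For $o(v)=0,1,2$ the bracket equals $4.32,\ 4.56,\ 4.6$, and $0.216\cdot4.6<1$. QED

We next order the nodes so that Lemma 2 gives a good bound at every stage. For this purpose we ignore the node 0. In a *topological order* all arcs point forwards. A *source* is a node without incoming arcs. Logarithms are binary. For $B\subseteq V$, let $\partial B$ be the set of nodes of $V\setminus B$ that are entered by an arc from $B$, and put
$$\operatorname{ex}(B)=|\partial B|-|B|.$$

**Lemma 3** *An acyclic digraph with $n\ge1$ nodes and out-degrees at most two has a topological order in which every prefix $B$ satisfies $\operatorname{ex}(B)\le1+\log n$. It can be computed in polynomial time.*

**Proof:** Call a node set *initial* if no arc enters it from outside. We show by induction that every weakly connected initial set $K$ has a topological order whose prefixes satisfy $\operatorname{ex}\le1+\log|K|$, with boundaries taken in the whole graph.

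The nodes of $K$ have at most $2|K|$ outgoing arcs, and at least $|K|-1$ of these stay in $K$. Thus $\operatorname{ex}(K)\le1$, which settles the full prefix and the case $|K|=1$.

Choose $v\in K$ with no arc into $K$. Let $K_1,\dots,K_r$ be the weak components of $K-v$, by nonincreasing size. Each is initial and has $v$ in its boundary. List $K_1,\dots,K_r$ in their inductive orders, followed by $v$.

Prefixes within $K_1$ satisfy the bound. Every other proper prefix has the form $D\cup P$, where $D=K_1\cup\dots\cup K_{i-1}$, $P$ is a prefix of $K_i$, and $i\ge2$. Since the boundaries share $v$,
$$|\partial D|\le1+\sum_{j<i}(|\partial K_j|-1)\le1+|D|.$$
As $|K_i|\le|K|/2$, we get
$$\operatorname{ex}(D\cup P)\le\operatorname{ex}(D)+\operatorname{ex}(P)\le2+\log|K_i|\le1+\log|K|.$$

The weak components of the whole graph have empty boundary, so their orders can be concatenated. Each recursive call places one node, so the time is polynomial. QED

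For a source $s$ of an acyclic digraph $G$, the *territory* $R$ of $s$ is the set of nodes that cannot be reached from any other source. Territories of different sources are disjoint. No arc enters $R$, and $s$ is the only source of $G[R]$. Every node outside $R$ is reached from another source by a path avoiding $R$. So deleting nodes of $R$ creates no new source outside $R$.

**Lemma 4** *An acyclic digraph with $n$ nodes, out-degrees at most two and exactly one source has a topological order such that deleting any prefix leaves at most $1+\log n$ sources. It can be computed in polynomial time.*

**Proof:** The case $n=1$ is clear. Otherwise put the source first and delete it, which leaves one or two sources. If there is one, use induction.

If there are two, let $R$ be the smaller of their territories, so that $|R|\le n/2$. List $R$ and then the remaining nodes. Both parts have a single source and are ordered by induction. While $R$ is being deleted, there are at most $1+(1+\log|R|)\le1+\log n$ sources. Afterwards the bound holds by induction. Again each call places one node. QED

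The two orders can be combined.

**Theorem 2** *For a choice graph $H$ with $|V|=k\ge1$, one can compute in polynomial time a topological order of $V$ in which every prefix $B$ satisfies*
$$N(H-B,\partial B)\le2k\,(5/3)^k.$$

**Proof:** Let $\pi$ be the order of Lemma 3. We build the new order in rounds. In each round, take the first remaining node $s$ of $\pi$, which is a source of the remaining graph. Append its territory in that graph, ordered by Lemma 4, and delete this territory.

A round creates no source outside its territory. Hence, at the start of every round, all sources of the remaining graph are sources of $H$. In particular, the sources of $H$ are exactly the starting nodes of the rounds.

The claim is trivial for $B=\emptyset$. Let $B$ be a prefix that ends in the round started by $s$.

Let $\sigma$ be the number of nodes of $\partial B$ that are sources of $H-B$. Such a node is not a source of $H$, so it lies in the current territory. By Lemma 4,
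$$\sigma\le1+\log k.\tag{4}$$

Next let $P$ be the prefix of $\pi$ that ends with $s$. Then $P\subseteq B$, and $P$ contains the starting nodes of all rounds so far. So no node of $B\setminus P$ is a source of $H$. Add these nodes to $P$ one at a time, in the new order. When a node is added, all its in-neighbours are already present, so it lies in the current boundary. The boundary loses this node and gains at most two, while the set grows by one. Thus $\operatorname{ex}$ does not increase, and
$$\operatorname{ex}(B)\le\operatorname{ex}(P)\le1+\log k.\tag{5}$$

No arc enters $B$, so $H-B$ is a choice graph. With $S=\partial B$ it has at least $|S|-\sigma$ closed arcs. Lemma 2, (4) and (5) give
$$\begin{aligned}
N(H-B,S)&\le2^{|S|}(5/3)^{k-|B|}(5/6)^{|S|-\sigma}\\
&=(5/3)^{k+\operatorname{ex}(B)}(6/5)^{\sigma}\\
&\le(5/3)^k\,2^{1+\log k}.
\end{aligned}$$
QED

## 4 An exact algorithm for (BDM)

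Let $H$ be the dependency graph, let $b_1,\dots,b_k$ be the order of Theorem 2, and put $B_t=\{b_1,\dots,b_t\}$. We decide the connections in the reverse order $b_k,\dots,b_1$.

At *level* $t$, the connections of $B_t$ are still undecided. A *state* of level $t$ is a vector $(x^M_a)_{a\in\partial B_t}$ with $M\subseteq\mathcal C$. By (1) it depends only on $M\setminus B_t$. Levels $k$ and $0$ each have a single, empty state.

Both $p(b_t)$ and $q(b_t)$ lie in $\partial B_t\cup\{0\}$, and $\partial B_{t-1}\subseteq\partial B_t\cup\{b_t\}$. So a state of level $t$ and a decision on $b_t$ determine $x_{b_t}$ and the state of level $t-1$.

**Algorithm 1 for solving (BDM)**

**Step 1:** Compute $H$ and the order $b_1,\dots,b_k$. Give the state of level $k$ the label $(\gamma_0,0)$.

**Step 2:** For $t=k,\dots,1$, do:

- **2.1.** For each state of level $t$ and both decisions on $b_t$, compute $x_{b_t}$ by (1) and create an arc to the resulting state. Its cost is $(\gamma_{b_t}(x_{b_t}),0)$ if $b_t\in M$, and $(\gamma_{b_t}(x_{b_t}),w_{b_t})$ otherwise.
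- **2.2.** Merge equal states of level $t-1$.
- **2.3.** Extend all labels along the new arcs by adding the costs. At each state keep one copy of each nondominated label, together with its decisions.

**Step 3:** Output each label of level 0 with the timetable $y^M$ of its decision set $M$.

We call the graph built in Steps 2.1 and 2.2 the *state graph*.

**Lemma 5** *Each level has at most $2k(5/3)^k$ states.*

**Proof:** Fix $t$ and $M$. For each $a\in\mathcal C\setminus B_t$, select the arc $(a,p(a))$ if $x^M_a=\alpha_a(x^M_{p(a)})$, and the arc $(a,q(a))$ otherwise. In the latter case $x^M_a=\beta_a(x^M_{q(a)})$ by (1).

The selected arcs that are reached from $\partial B_t$ along selected arcs form a $\partial B_t$-trace of $H-B_t$. This trace alone determines the state: $x^M_a$ is obtained by composing the functions $\alpha$ and $\beta$ along the path from $a$ to 0. So there are at most $N(H-B_t,\partial B_t)$ states, and Theorem 2 applies. QED

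**Theorem 3** *For integer data, Algorithm 1 finds all efficient points of (BDM), each with a Pareto solution, in time and space $O^*((5/3)^k\,U)$, where $U=1+\min\{W,\Delta\}$.*

**Proof:** The paths from level $k$ to level 0 correspond bijectively to the sets $M\subseteq\mathcal C$. By (2), the cost of the path of $M$, plus the initial label, is $F(M)$. All paths into one state have the same continuations at the same costs. So deleting dominated or repeated labels loses no nondominated value of $F$. Correctness follows from Lemma 1.

Arc costs are nonnegative and every path extends to level 0. Hence all labels are integer points of $[0,\Delta]\times[0,W]$. Distinct nondominated labels differ in both coordinates, so a state keeps at most $U$ labels. By Lemma 5, each pass through Step 2 creates at most $4k(5/3)^kU$ labels. Equal states and dominated labels are found by sorting, and all numbers have polynomial length. QED

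The factor $U$ disappears if the two objectives are added, as in delay management with constant weights (Schöbel 2007).

**Corollary 1** *For nonnegative integers $c_i$, the function $\sum_ic_i(y_i-\Pi_i)+f_{\mathcal A}(y)$ can be minimized over all disposition timetables in time $O^*((5/3)^k)$.*

**Proof:** Include the factors $c_i$ in $f_{\mathcal E}$ and in the functions $\gamma_a$. Lemma 1 and (2) remain valid, and the states do not change. Compute a shortest path in the state graph, with the two cost components added. QED

**Example 1** Two vehicles, numbered 0 and 1, both serve stations $0,\dots,k+1$. At station $l\in\{1,\dots,k\}$ there is a connection $a_l$ of weight 1 from vehicle $(l-1)\bmod2$ to vehicle $l\bmod2$. The feeder of $a_l$ has source delay $2^l$ on its drive into station $l$, and slack $2^l$ on its waiting activity there. All other source delays and slacks are zero.

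Let $\delta_l$ be the delay of the head of $a_l$, with $\delta_{-1}=\delta_0=0$. By induction $\delta_l<2^{l+1}$, and
$$\delta_l=\delta_{l-2}\ \text{ if }a_l\notin M,\qquad\delta_l=\delta_{l-1}+2^l\ \text{ if }a_l\in M.$$
Whatever was decided before, waiting gives a strictly later departure.

In Algorithm 2 of Ginkel and Schöbel, the two decisions on $a_l$ therefore yield two modes, neither of which dominates the other. For $l<k$, the next arrival of the same vehicle is the tail of both a waiting activity and $a_{l+1}$. It can only be removed by a node reduction, for which one mode must be fixed. Their algorithm thus runs through at least $2^{k-1}$ combinations, although there are at most $k+1$ efficient points.

The example also shows that the base in Lemma 5 is close to best possible. The number $n_l$ of possible values of $\delta_l$ satisfies $n_l=n_{l-1}+n_{l-2}$. The order of the decisions is forced, and a state of level 1 determines $\delta_{k-1}$. So this level has $\Omega(1.618^k)$ states.

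## 5 Large weights and small memory

For large numbers, the factor $U$ may be exponential. It can be avoided by combining the state graph with the meet-in-the-middle technique of Horowitz and Sahni (1974) and the usual $\varepsilon$-constraint method.

**Theorem 4** *For integer data of any size, the efficient points of (BDM) can be listed, each with a Pareto solution, in time $O^*((10/3)^{k/2})\subseteq O^*(1.826^k)$ per point and in space of the same order.*

**Proof:** Build the state graph without labels, in time $O^*((5/3)^k)$. Let $t=\lfloor\frac k2\log\frac65\rfloor$. The number of paths from level $k$ to level $t$ is
$$2^{k-t}\le2\,(10/3)^{k/2}.$$
By Lemma 5, the number of paths from level $t$ to level 0 is at most
$$2k(5/3)^k\,2^t\le2k\,(10/3)^{k/2}.$$
List both families. At each state of level $t$, sort the continuations by their second cost component. For each prefix of the sorted list, store a continuation of lexicographically smallest cost.

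Given a bound $\varepsilon$, one binary search for each path of the first family now yields the lexicographically smallest $F(M)$ with second component at most $\varepsilon$. This value is nondominated.

Start with $\varepsilon=W$. After finding a point with second component $w$, continue with $\varepsilon=w-1$, and stop if $w=0$. Each point found is componentwise at most every value of $F$ with second component in $[w,\varepsilon]$. So no efficient point is skipped. QED

The second variant enumerates traces one at a time and stores no state graph.

**Theorem 5** *For integer data, all efficient points of (BDM), each with a Pareto solution, can be found in time $O^*(7^{k/3}U)\subseteq O^*(1.913^kU)$ and space $O^*(U)$.*

**Proof:** We first choose a set $X\subseteq\mathcal C$ with few traces. The function $t\mapsto\log(1-2^{-t-1})$ is increasing and concave for $t\ge0$, and the average in-degree of the nodes of $\mathcal C$ in $H$ is at most two. Hence
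$$\prod_{a\in\mathcal C}\big(1-2^{-\operatorname{in}(a)-1}\big)\le(7/8)^k.$$
Greedy colouring in reverse topological order partitions $\mathcal C$ into three independent sets. For one of them, say $I$, the corresponding part of the product is at most $(7/8)^{k/3}$. Put $X=\mathcal C\setminus I$.

Let each node of $X$ select one of its two arcs, independently and uniformly at random. Let $Z_a$ indicate that $a\in I$ is entered by a selected arc. All arcs leaving $I$ end in $X\cup\{0\}$, so
$$N(H,X)=2^{|X|}\ \mathbb E\prod_{a\in I}(1+Z_a).$$

We use the negative dependence of balls in bins (Dubhashi and Ranjan 1998), which is easy to verify here. Fix the selections of all nodes but one. The product then has the form $\phi(\xi)\chi(\eta)$, where $\xi,\eta$ indicate the two arcs of that node and $\phi,\chi$ are nondecreasing. If the two arcs are instead selected by independent fair coins, the expectation increases by
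$$\tfrac14\,(\phi(1)-\phi(0))\,(\chi(1)-\chi(0))\ge0.$$
After this replacement has been made at every node of $X$, the $Z_a$ are independent. Therefore
$$N(H,X)\le2^{|X|}\prod_{a\in I}\big(2-2^{-\operatorname{in}(a)}\big)\le2^k(7/8)^{k/3}=7^{k/3}.$$

Now call a vector $x=(x_a)_{a\in\mathcal C}$, with $x_0=0$, *admissible* if $x_a\ge\alpha_a(x_{p(a)})$ for all $a$. Put $M(x)=\{a:x_a\ge\beta_a(x_{q(a)})\}$ and
$$G(x)=\Big(\gamma_0+\sum_{a\in\mathcal C}\gamma_a(x_a),\ \sum_{a\notin M(x)}w_a\Big).$$
For admissible $x$, induction with (1) gives $x^{M(x)}\le x$, so $F(M(x))\le G(x)$. Conversely, each $x^M$ is admissible and satisfies $G(x^M)\le F(M)$. It therefore suffices to find the nondominated values of $G$ on any family of admissible vectors that contains all $x^M$. A vector $x$ attaining such a value yields the Pareto solution $y^{M(x)}$.

Enumerate the $X$-traces by choosing arcs first for $X$ and then for the nodes of $I$ that are reached. As in Lemma 5, each trace determines values $x_a$ for $a\in X$. For each $a\in I$ allow the two values $\alpha_a(x_{p(a)})$ and $\beta_a(x_{q(a)})$. Every $x^M$ arises in this way.

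Since $I$ is independent, each admissibility condition and each term of $G$ involves at most one node of $I$. Discard the trace if it violates a condition not involving $I$. For each $a\in I$, discard the values that violate a condition involving $a$. The remaining choices are independent of each other, and their costs are nonnegative and additive.

Combine these choices one node at a time, keeping only the nondominated partial sums in $[0,\Delta]\times[0,W]$, each with one choice attaining it. This takes time and space $O^*(U)$ per trace. Merge the result into a global nondominated list, which has at most $U$ entries, and go on to the next trace. QED

## 6 Conclusions and further research

For polynomially bounded weights, all efficient points of (BDM) can be found in time $O^*((5/3)^k)$, or in time $O^*(1.913^k)$ and polynomial space. Under ETH the exponent must remain linear in $k$. These are worst-case results. The algorithms have not been tested on real data, where network reduction or integer programming may be faster.

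Two questions remain. The best base in Lemma 5 lies between the golden ratio and $5/3$, and its value is open. It is also open whether time $O^*((5/3)^k)$ per efficient point can be achieved for weights of arbitrary size.
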